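# A Fixed Progress Proof of the Iteration Bound for Entropy Regularized LPBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warmuth, Glocer and Vishwanathan showed that Entropy Regularized LPBoost stops after at most $\max(\frac{32}{\epsilon^2}\ln\frac N\nu,\frac8\epsilon)$ iterations, with a soft margin at most $\epsilon$ below the guarantee of the weak learner. Their proof, like the later Frank-Wolfe analysis, passes to a dual problem, takes a trial step there, and solves a recurrence. We give a short proof that needs none of these steps. A ratio formed from two numbers that the algorithm already computes, the maximum edge and the stopping gap, grows by at least $3/4$ per iteration. This proves the full theorem and lowers its leading constant from $32$ to $32/3$.

## 1 Introduction

A boosting algorithm builds a classifier by repeatedly handing a distribution on $N$ training examples to a weak learner and combining the hypotheses that come back. When the examples cannot be separated, a natural goal is a combination with a large soft margin. LPBoost [2] pursues this goal by linear programming, but it may need $\Omega(N)$ iterations [10]. Warmuth, Glocer and Vishwanathan [11] added a relative entropy to its objective and proved that the resulting algorithm, *Entropy Regularized LPBoost*, needs only $O(\frac1{\epsilon^2}\ln\frac N\nu)$ iterations. Here $\epsilon$ is the accuracy and $\nu$ is the soft margin parameter.

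Their proof builds on the analysis of bundle methods in [9]. It derives the Lagrangian dual and its optimality conditions, mixes the newest hypothesis into the previous dual solution, estimates a log partition function, and optimizes the mixing weight. This yields a quadratic recurrence, which a further lemma solves. Shalev-Shwartz and Singer [8] analyze a corrective algorithm along similar lines. The simplest treatment we know is by Mitsuboshi, Hatano and Takimoto [6], who view these algorithms as Frank-Wolfe methods and use a slightly different stopping rule. In addition to the strong convexity of the entropy, they need Fenchel duality, the smoothness and gradient formula of the conjugate, a step size, and an induction to solve the resulting recurrence.

The arguments closest to ours measure how far consecutive iterates move. In boosting, this is how TotalBoost and SoftBoost are analyzed [12, 10]. For proximal bundle methods, with a Euclidean regularizer and a subgradient oracle, such arguments appear in Liang and Monteiro [4], Liang [3, Proposition 2.3], and Liao and Zheng [5, Lemmas 2 and 3]. They avoid duality by combining strong convexity with a Lipschitz estimate, and we do the same. To obtain a rate, [3] then mixes the old model and the new cut according to a schedule, forms a weighted telescoping sum, and bounds the first gap separately, while [5] solves a recurrence.

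Our contribution is a potential that makes this further work unnecessary. If the distribution moves far, then the gap in the stopping criterion shrinks. If it moves little, then the maximum edge rises. Either event increases the (shifted) maximum edge divided by the gap, and completing one square shows that the increase is always at least $3/4$. The authors of [11] remark that they could not obtain their bound from fixed progress per iteration. Such a proof becomes possible when progress is measured by this ratio, which we have not seen used before.

**Outline:** Section 2 fixes the notation, and Section 3 recalls the algorithm and the accuracy it achieves on stopping. Section 4 proves the one convexity fact that we need. These three sections contain only known material. The new argument is in Section 5, and Section 6 concludes.

## 2 The Boosting Setting and LPBoost

Let $(x_1,y_1),\dots,(x_N,y_N)$ be examples with labels $y_n\in\{-1,+1\}$, and let $\nu\in[1,N]$. All distributions on the examples belong to the capped simplex

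$$\mathcal S^N_\nu:=\Big\{\mathbf d\in[0,1/\nu]^N:\ \sum_n d_n=1\Big\}.$$

The hypothesis $h^t$ received in iteration $t$ takes values in $[-1,1]$. We represent it by the vector $\mathbf u^t\in[-1,1]^N$ with entries $u^t_n=y_nh^t(x_n)$. Its *edge* under $\mathbf d$ is $\mathbf u^t\cdot\mathbf d$, and the maximum edge of the first $t$ hypotheses is

$$E^t(\mathbf d):=\max_{q=1,\dots,t}\mathbf u^q\cdot\mathbf d,\qquad E^0(\mathbf d):=-1 .$$

These functions are convex. Since $|u_n^q|\le1$, on $\mathcal S^N_\nu$ they satisfy

$$-1\le E^{t-1}\le E^t\le1\qquad\text{and}\qquad|E^t(\mathbf d)-E^t(\mathbf d')|\le\|\mathbf d-\mathbf d'\|_1. \tag{1}$$

LPBoost chooses a distribution that attains

$$P^t_{\rm LP}:=\min_{\mathbf d\in\mathcal S^N_\nu}E^t(\mathbf d).$$

For $t\ge1$, linear programming duality identifies $P^t_{\rm LP}$ with the largest soft margin of a convex combination of $h^1,\dots,h^t$ [2]. The theorem is stated in terms of $P^t_{\rm LP}$, so this identity serves only to interpret it.

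## 3 The Entropy Regularized LPBoost Algorithm

Let $\mathbf d^0$ be the uniform distribution and let $\Delta(\mathbf d,\mathbf d^0)=\sum_nd_n\ln(Nd_n)$ be the relative entropy, with $0\ln0=0$. It is nonnegative, and on $\mathcal S^N_\nu$ it is at most $\ln\frac N\nu$ because $d_n\le1/\nu$. For $\eta>0$ and $t\ge0$, the regularized objective is

$$P^t(\mathbf d):=E^t(\mathbf d)+\frac1\eta\Delta(\mathbf d,\mathbf d^0).$$

It is continuous and strictly convex, so it has a unique minimizer on $\mathcal S^N_\nu$. For $t=0$ this minimizer is $\mathbf d^0$.

> **Algorithm 1.** Entropy Regularized LPBoost [11]
>
> 1. **Input:** the examples and parameters $\epsilon>0$, $\eta>0$, $\nu\in[1,N]$.
> 2. **For** $t=1,2,\dots$
>    - (a) Call the weak learner on $\mathbf d^{t-1}$ to get $h^t$.
>    - (b) Compute the gap $\delta^t:=\min_{q=1,\dots,t}P^q(\mathbf d^{q-1})-P^{t-1}(\mathbf d^{t-1})$.
>    - (c) If $\delta^t\le\epsilon/2$, leave the loop with $T:=t-1$.
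>    - (d) Otherwise let $\mathbf d^t$ minimize $P^t$ over $\mathcal S^N_\nu$, and put $\gamma^t:=E^t(\mathbf d^t)$.
> 3. **Output:** a convex combination of $h^1,\dots,h^T$ with maximum soft margin.

We also put $\gamma^0:=E^0(\mathbf d^0)=-1$. As in [11], the number of iterations is $T$, so the pass in which the loop is left does not count.

**Assumption on the weak learner:** There is a number $g$, unknown to the algorithm, such that $\mathbf u^t\cdot\mathbf d^{t-1}\ge g$ in every call. The returned hypothesis need not have maximum edge.

**Stopping criterion:** A small gap certifies a good soft margin. We include the argument of [11] for completeness.

**Lemma 1.** *If $\eta\ge\frac2\epsilon\ln\frac N\nu$ and $\delta^{T+1}\le\epsilon/2$, then $g-P^T_{\rm LP}\le\epsilon$.*

*Proof.* The regularizer lies in $[0,\epsilon/2]$. Hence $P^q(\mathbf d^{q-1})\ge\mathbf u^q\cdot\mathbf d^{q-1}\ge g$ for each $q$, and $P^T(\mathbf d^T)\le P^T_{\rm LP}+\epsilon/2$. Therefore

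$$g\le\min_{q=1,\dots,T+1}P^q(\mathbf d^{q-1})=P^T(\mathbf d^T)+\delta^{T+1}\le P^T_{\rm LP}+\epsilon.\qquad\square$$

## 4 The Primal Optimization Problem of Entropy Regularized LPBoost

All we need to know about the optimization problem is that its objective grows quadratically away from the minimizer. This is a standard consequence of the strong convexity of the entropy in the $1$-norm (see e.g. [1]), and we prove it directly.

**Lemma 2.** *For $t\ge0$ and $\mathbf d\in\mathcal S^N_\nu$, we have $P^t(\mathbf d)-P^t(\mathbf d^t)\ge\frac1{2\eta}\|\mathbf d-\mathbf d^t\|_1^2$.*

*Proof.* Let $\mathbf v=\mathbf d-\mathbf d^t$ and $\mathbf d(\lambda)=\mathbf d^t+\lambda\mathbf v$. For $0<\lambda<1$ we have $d_n(\lambda)>0$ whenever $v_n\ne0$. These weights sum to at most one, so Cauchy-Schwarz gives

$$\frac{\partial^2}{\partial\lambda^2}\Delta(\mathbf d(\lambda),\mathbf d^0)=\sum_{n:\,v_n\neq0}\frac{v_n^2}{d_n(\lambda)}\ge\|\mathbf v\|_1^2 .$$

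Thus the continuous function $\varphi(\lambda):=P^t(\mathbf d(\lambda))-P^t(\mathbf d^t)-\frac{\lambda^2}{2\eta}\|\mathbf v\|_1^2$ is convex on $[0,1]$, with $\varphi(0)=0$. By convexity and then the optimality of $\mathbf d^t$, we get $\varphi(1)\ge\varphi(\lambda)/\lambda\ge-\frac\lambda{2\eta}\|\mathbf v\|_1^2$. Letting $\lambda\to0$ shows that $\varphi(1)\ge0$. $\square$

## 5 Iteration Bound for Entropy Regularized LPBoost

Choose $q=t$ in the minimum that defines $\delta^t$. The two entropy terms cancel, which leaves

$$\gamma^{t-1}+\delta^t\le E^t(\mathbf d^{t-1}). \tag{2}$$

In words, the new hypothesis raises the maximum edge under the old distribution by at least the gap. The update can undo this rise only by moving the distribution, and by Lemma 2 any movement shrinks the gap. We record both effects in the potential

$$\Phi^t:=\frac{2\eta+1+\gamma^{t-1}}{\delta^t}.$$

**Lemma 3.** *If $\delta^t$ and $\delta^{t+1}$ are positive, then $\Phi^{t+1}\ge\Phi^t+\frac34$.*

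*Proof.* Let $s=\|\mathbf d^t-\mathbf d^{t-1}\|_1$. By (1) we have $\gamma^t\ge E^t(\mathbf d^{t-1})-s$, so (2) gives

$$\gamma^t-\gamma^{t-1}\ge\delta^t-s. \tag{3}$$

The minimum in the definition of the gap cannot increase with $t$, and $P^t\ge P^{t-1}$. Hence Lemma 2 gives

$$\delta^t-\delta^{t+1}\ \ge\ P^t(\mathbf d^t)-P^{t-1}(\mathbf d^{t-1})\ \ge\ P^{t-1}(\mathbf d^t)-P^{t-1}(\mathbf d^{t-1})\ \ge\ \frac{s^2}{2\eta}. \tag{4}$$

Since $\gamma^{t-1}\ge-1$, we also have $\Phi^t\ge2\eta/\delta^t$. Therefore

$$\delta^{t+1}(\Phi^{t+1}-\Phi^t)=(\gamma^t-\gamma^{t-1})+\Phi^t\,(\delta^t-\delta^{t+1})\ \ge\ \delta^t-s+\frac{s^2}{\delta^t}\ \ge\ \frac34\,\delta^t,$$

where the last step is $(s-\delta^t/2)^2\ge0$. Now divide by $\delta^{t+1}$, which is at most $\delta^t$ by (4). $\square$

The main theorem of [11] is the second statement below.

**Theorem 1.** *For every $\eta>0$, Entropy Regularized LPBoost stops after $T<\frac{16(\eta+1)}{3\epsilon}$ iterations. If $\eta=\max(\frac2\epsilon\ln\frac N\nu,\frac12)$, then*

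$$T\le\max\Big(\frac{32}{\epsilon^2}\ln\frac N\nu,\ \frac8\epsilon\Big)\qquad\text{and}\qquad g-P^T_{\rm LP}\le\epsilon .$$

*Proof.* Suppose that the algorithm completes iteration $t$, so that $\delta^1,\dots,\delta^t>\epsilon/2$. We have $\Phi^1>0$, and $\gamma^{t-1}\le1-\delta^t$ by (1) and (2). Summing Lemma 3 gives

$$\frac34(t-1)\ \le\ \Phi^t\ \le\ \frac{2\eta+2-\delta^t}{\delta^t}\ <\ \frac{4(\eta+1)}\epsilon-1 .$$

Thus $t<\frac{16(\eta+1)}{3\epsilon}$, which proves the first statement. If $\eta\ge\frac12$, then $\eta+1\le3\eta$ and so $T<16\eta/\epsilon$. For the given $\eta$ this is the claimed bound, and Lemma 1 gives the accuracy. $\square$

For $\eta=\frac2\epsilon\ln\frac N\nu>0$, the first statement reads $T<\frac{32}{3\epsilon^2}\ln\frac N\nu+\frac{16}{3\epsilon}$. Its leading constant is one third of that in [11, 6].

## 6 Conclusion

The iteration bound for Entropy Regularized LPBoost follows from two inequalities about the distance between consecutive distributions. One bounds the change in the maximum edge, and the other bounds the change in the gap. A single ratio turns them into fixed progress per iteration. The algorithm, its stopping criterion and the assumption on the weak learner are those of [11]. The proof never uses weights on the hypotheses, and it uses the entropy only through its range and its strong convexity.
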